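# A short proof of the existence of solutions to quasivariational inclusion problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We derive the existence theorem of Hai, Khanh and Quan for quasivariational inclusion problems directly from Brouwer's theorem on a simplex, under their convexity, closedness, openness and coercivity assumptions. The proof uses one family of open sets and no intermediate fixed-point, intersection or selection theorem. The inclusion is obtained for all admissible test points in the state set. This solves the problem when the test constraint map takes its values in that set, a condition which is tacit in the original proof and cannot be dropped.

**Keywords** Quasivariational inclusion problems · Variational relations · Existence of solutions · Brouwer's theorem · Coercivity

**Mathematics Subject Classification (2000)** 49J40 · 47H10

## 1 Introduction

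Quasivariational inclusion problems extend the equilibrium problems of Blum and Oettli [2] by allowing multivalued data and constraints that move with the unknown. Existence results were given, among others, in [7,12]. Hai, Khanh and Quan [8, Theorem 2.1] treated four such problems at once, on a set which need not be compact.

The existence proofs known to us rest on a general theorem about multifunctions. The proof in [8] builds five auxiliary multifunctions, three of them defined by cases, and applies Park's noncompact version [13] of the Fan–Browder theorem [4,6]. The closest alternative is Luc's treatment of variational relations [11] by the KKM-Fan theorem [6]. It covers compact sets, and compactness can be traded for a coercivity condition (see also [9, Proposition 1 and Remark 2]). Related problems are handled by fixed-point theorems in [1] and by a maximal-element theorem in [10].

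Our aim is to remove this intermediate layer. If there is no solution, certain open sets cover the state set. The coercivity condition shows that finitely many of them cover the convex hull of their own indices, and Brouwer's theorem rules this out. No partition of unity on the state set, KKM property or finite intersection property is needed. The argument is short even though it includes the work usually left to the cited theorem: Park's theorem is itself a corollary.

The ingredients are not new, and our contribution is the direct route. The complements of our open sets are sets of the kind used by Luc [11], and they occur in formula (1) of [8]. Applying Brouwer's theorem to weights subordinate to a finite cover is Browder's idea [4]. Taking distance functions as the weights is a device of Dugundji and Granas [5].

The rest of this section fixes the problem and states the one result that we quote. Section 2 contains the theorem and its proof. In Sect. 3 we recover Park's theorem and explain why Brouwer's cannot be avoided.

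Let $X,Y,Z$ be real topological vector spaces and let $A,B\subseteq X$ be nonempty convex sets. We take $A\subseteq B$, as is implicit in [8], whose hypotheses evaluate $T$ on $A\times A$. Consider multifunctions with nonempty values
$$S_1,S_2:A\to2^B,\qquad T:A\times B\to2^Z,$$
$$F:T(A\times B)\times B\times A\to2^Y,\qquad G:T(A\times B)\times A\to2^Y.$$
We write $S_2^{-1}(y)=\{x\in A\mid y\in S_2(x)\}$, and call $S_1$ closed if its graph is closed in $A\times B$.

Let $r_1(U,V)$ stand for $U\cap V\ne\emptyset$ and $r_2(U,V)$ for $U\subseteq V$. Let $\alpha_1(t,U)$ stand for "for all $t\in U$" and $\alpha_2(t,U)$ for "for some $t\in U$". Fix $i,j\in\{1,2\}$ and denote by $R_F(x,y)$ the statement
$$\alpha_j(t,T(x,y)),\quad r_i(F(t,y,x),G(t,x)).$$
The problem is

$(\mathrm{IP}_{r_i\alpha_j})$ Find $\bar x\in A$ such that $\bar x\in S_1(\bar x)$ and $R_F(\bar x,y)$ holds for all $y\in S_2(\bar x)$.

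For another multifunction $H$ with the same domain and target as $F$, define $R_H$ in the same way. The expression written in [8] with $\alpha_{3-j}$ and $\bar r_i$ says exactly that $R_H(x,y)$ fails.

**Theorem 1.1** (Brouwer [3]) *Every continuous map of the simplex $\Delta=\{\lambda\in\mathbb R^n_+\mid\sum_k\lambda_k=1\}$ into itself has a fixed point.*

## 2 The main result

Conditions (i)–(v) below are those of [8, Theorem 2.1].

**Theorem 2.1** *Let $i,j\in\{1,2\}$. Suppose that, for some $H:T(A\times B)\times B\times A\to2^Y$,*

*(i) $R_H(x,y)$ implies $R_F(x,y)$;*

*(ii) for each $x\in A$, the set $\{y\in A\mid R_H(x,y)\text{ fails}\}$ is convex and $R_H(x,x)$ holds;*

*(iii) for each $y\in A$, the set $\{x\in A\mid R_H(x,y)\text{ holds}\}$ is closed in $A$;*

*(iv) $S_1$ is closed and, for all $x,y\in A$, $\operatorname{co}S_2(x)\subseteq S_1(x)$, $S_2(x)\cap A\neq\emptyset$ and $S_2^{-1}(y)$ is open in $A$;*

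*(v) there is a nonempty compact $D\subseteq A$ such that every finite $N\subseteq A$ lies in a compact convex $L_N\subseteq A$ with the following property: for each $x\in L_N\setminus D$, the set $S_2(x)\cap L_N$ is nonempty and, if $x\in S_1(x)$, it contains a point $y$ for which $R_H(x,y)$ fails.*

*Then there is $\bar x\in A$ such that $\bar x\in S_1(\bar x)$ and $R_F(\bar x,y)$ holds for all $y\in S_2(\bar x)\cap A$. In particular, if the values of $S_2$ lie in $A$, problem $(\mathrm{IP}_{r_i\alpha_j})$ has a solution.*

*Proof* For $y\in A$ put
$$U_y=S_2^{-1}(y)\setminus\{x\in A\mid x\in S_1(x)\text{ and }R_H(x,y)\text{ holds}\}.$$
By (iii) and (iv), this is an open subset of $A$ with a closed one removed, so it is open in $A$. If $\bar x\in A$ lies in no $U_y$, then for every $y$ in the nonempty set $S_2(\bar x)\cap A$ we have $\bar x\in S_1(\bar x)$ and $R_H(\bar x,y)$. By (i), we are then done. Suppose therefore that the sets $U_y$ cover $A$.

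Choose a finite $N\subseteq A$ such that the $U_y$ with $y\in N$ cover $D$. Each $x\in L_N\setminus D$ lies in some $U_y$ with $y\in L_N$: if $x\notin S_1(x)$, any $y\in S_2(x)\cap L_N$ will do, and otherwise (v) supplies $y$. Since $N\subseteq L_N$ and $L_N$ is compact, there are $y_1,\dots,y_n\in L_N$ with
$$L_N\subseteq U_{y_1}\cup\dots\cup U_{y_n}.\tag{1}$$

Define the continuous map $p:\Delta\to L_N$ by $p(\lambda)=\sum_k\lambda_ky_k$. Let $d_k(\lambda)$ be the Euclidean distance from $\lambda$ to the closed set $\Delta\setminus p^{-1}(U_{y_k})$, with $d_k\equiv1$ if this set is empty. Then $d_k$ is continuous, and $d_k(\lambda)>0$ exactly when $p(\lambda)\in U_{y_k}$. By (1), $\sum_kd_k>0$ on $\Delta$, so Theorem 1.1 gives a fixed point $\lambda$ of the map
$$\frac{(d_1,\dots,d_n)}{d_1+\dots+d_n}:\Delta\to\Delta.$$

Thus $x=p(\lambda)$ is a convex combination of those $y_k$ for which $x\in U_{y_k}$. These points belong to $S_2(x)$, so $x\in S_1(x)$ by (iv). By the definition of $U_{y_k}$, the statement $R_H(x,y_k)$ must then fail for each of them. The convexity in (ii) shows that $R_H(x,x)$ fails, contrary to (ii). □

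*Remark 2.1*

(i) The proof never looks inside $R_F$ and $R_H$, which may be arbitrary relations on $A\times A$. Closedness of $S_1$ serves only to make $\{x\in A\mid x\in S_1(x)\}$ closed in $A$. The standing assumptions of [8] that $X$ is Hausdorff and that $A$ and $B$ are closed are not used.

(ii) In [8] the conclusion is stated for all $y\in S_2(\bar x)$, without requiring $S_2(\bar x)\subseteq A$. The last step of the proof there infers $R_F(\bar x,y)$ from $y\notin P_1(\bar x)$, where $P_1(\bar x)=\{y\in A\mid R_F(\bar x,y)\text{ fails}\}$. This is valid only for $y\in A$, so that proof establishes precisely the conclusion of Theorem 2.1. The two statements agree when $A=B$, as in all the applications in [8]. The next example shows that the unrestricted statement is false.

*Example 2.1* Let $X=Y=Z=\mathbb R$, $A=\{0\}$, $B=[0,1]$, $S_1(0)=S_2(0)=B$, $T\equiv\{0\}$, $G\equiv\mathbb R_+$ and $F(t,y,x)=H(t,y,x)=\{-y\}$. For all $i,j$, both $R_F(0,y)$ and $R_H(0,y)$ mean $y=0$. Conditions (i)–(v) hold with $D=L_N=A$. But $R_F(0,1)$ fails and $1\in S_2(0)$, so $(\mathrm{IP}_{r_i\alpha_j})$ has no solution.

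## 3 Applications

Neither application is needed for Theorem 2.1. They serve to compare the tool used in [8] with the one used here. In both we take $B=A$, $S_1=S_2\equiv A$, $Y=Z=\mathbb R$, $T\equiv\{0\}$ and $G\equiv\mathbb R_+$, so that (iv) holds.

### 3.1 Park's fixed-point theorem

The following result is quoted without proof as Theorem 1.1 of [8], for Hausdorff $X$.

**Corollary 3.1** (Park [13]) *Let $D\subseteq A$ be nonempty and compact, and let $S,L:A\to2^A$, with empty values allowed. Suppose that*

*(a) $L(x)$ is convex and contains $S(x)$ for each $x\in A$;*

*(b) $S(x)\ne\emptyset$ for each $x\in D$;*

*(c) $S^{-1}(y)$ is open in $A$ for each $y\in A$;*

*(d) every finite $N\subseteq A$ lies in a compact convex $L_N\subseteq A$ such that $S(x)\cap L_N\ne\emptyset$ for all $x\in L_N\setminus D$.*

*Then $L$ has a fixed point.*

*Proof* Suppose not. Let $F=H$ take the value $\{-1\}$ if $y\in\operatorname{co}S(x)$ and $\{0\}$ otherwise. Then $R_H(x,y)$ means $y\notin\operatorname{co}S(x)$. Condition (i) is trivial, (ii) follows from (a) and our supposition, and (v) follows from (d). For (iii) we use an observation from [14]: if $y$ is a convex combination of $z_1,\dots,z_m\in S(x)$, then $y\in\operatorname{co}S(x')$ for all $x'$ in the neighborhood $\bigcap_lS^{-1}(z_l)$ of $x$.

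Theorem 2.1 now gives $\bar x$ with $S(\bar x)=\emptyset$. This contradicts (b) if $\bar x\in D$, and contradicts (d) with $N=\{\bar x\}$ otherwise. □

Hence the theorem quoted in [8] is an equivalent form of the one proved there, and the three paragraphs of Sect. 2 replace both its proof and the reduction to it.

### 3.2 Brouwer's theorem

Let $A=\Delta$, let $f:\Delta\to\Delta$ be continuous, and put
$$F(t,y,x)=H(t,y,x)=\{\langle x-f(x),\,y-x\rangle\}.$$
Conditions (i)–(v) hold with $D=L_N=\Delta$. Testing a solution $\bar x$ at $y=f(\bar x)$ gives $-\|\bar x-f(\bar x)\|^2\ge0$, that is, $f(\bar x)=\bar x$. So every proof of Theorem 2.1 also proves Theorem 1.1, the only result on which ours relies.
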